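# A Convergence Theorem for the Gustafson–Kessel Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gustafson–Kessel (GK) algorithm is the standard fuzzy clustering method for clusters of unknown ellipsoidal shape. Its objective decreases at every step, but convergence of its iterates has been established only for restricted versions, because a covariance matrix may degenerate. We treat the unmodified algorithm, for every data set, fuzzifier and starting point. Each cluster either collapses, meaning that its scatter determinant tends to zero, or its center and norm matrix converge. The memberships of a data point converge unless two clusters simultaneously come arbitrarily close to it in their own norms. This exception cannot be removed. With two clusters in the plane and the usual fuzzifier $m=2$, centers and memberships can oscillate forever from an open set of starting points. The main tool is a finite-length theorem that needs no compactness of the cluster parameters and applies to other fuzzy clustering algorithms as well.

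**Keywords:** Convergence proof; Gustafson–Kessel algorithm; fuzzy clustering; o-minimal structures.

## 1. Introduction

The Gustafson–Kessel algorithm [10] extends fuzzy $c$-means (FCM) by learning a Mahalanobis norm for each cluster. It detects elongated and nearly flat clusters, and it is widely used in pattern recognition and in the identification of fuzzy models [2]. It alternates two exact minimizations, so its objective values converge. This does not imply that its centers, norms or memberships converge.

The convergence of fuzzy clustering has been studied since 1980. Bezdek [3] applied Zangwill's theorem [15] to FCM. The corrected statement [5] gives convergence along subsequences to stationary points. Gröll and Jäkel [9] gave a more direct analysis of FCM through its reduced objective. The closest work to ours is that of Höppner and Klawonn [12], who gave a convergence proof for the axis-parallel variant of GK, where all norm matrices are diagonal. We know of neither a convergence theorem nor a counterexample for the algorithm with full matrices.

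The usual route from subsequences to the whole sequence is the Kurdyka–Łojasiewicz inequality [13], as developed for descent methods in [1] and for majorization–minimization in [6]. These results require an accumulation point and a bound on the gradient in terms of the step. GK need not provide either. A cluster can flatten onto a hyperplane, its norm matrix then diverges, and the reduced objective is not Lipschitz there. Singular covariances are a known difficulty in practice [2], and we show that they arise from open sets of starting points even for generic data.

We keep the final telescoping step of the Łojasiewicz method and replace the gradient inequality. We bound the decrease in one step directly, by following definable curves in the compact set of memberships. The cluster parameters may be unbounded along these curves. The result is a finite total movement of the memberships, with each movement weighted by the corresponding distance.

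Our contributions are as follows.

1. Every GK cluster that does not collapse converges, whatever the other clusters do. Memberships converge at every uncontested point (Theorem 2).
2. For generic data, collapse is impossible when the fuzzifier exceeds the dimension, and this threshold is sharp (Theorem 3).
3. The finite-length theorem holds for a general class of fuzzy algorithms. The centers and norms of ridge-regularized GK always converge (Theorem 4).
4. Unmodified GK can fail to converge on an open set of starting points (Theorem 5).

Section 2 describes the algorithm, and Section 3 places it in an o-minimal structure. Section 4 gives the convergence theorem, and Section 5 extends it. Section 6 constructs the non-convergent runs. Section 7 concludes. The propositions are proved in the appendices.

## 2. Preliminaries

### 2.1 Rationale of the GK algorithm

Fix data $x_1,\dots,x_n\in\mathbb R^p$, with repetitions allowed, a number of clusters $c\ge2$, a real fuzzifier $m>1$, and volumes $\rho_1,\dots,\rho_c>0$. Put $\mu=m/(m-1)$. A membership matrix belongs to

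$$\mathcal U=\Big\{U\in[0,1]^{c\times n}:\ \sum_i u_{ik}=1\text{ for all }k\Big\}.$$

We always write $w_{ik}=u_{ik}^m$. Cluster $i$ has a center $v_i$ and a positive definite norm matrix $A_i$ with $\det A_i=\rho_i$. The algorithm seeks to minimize

$$J=\sum_{i,k}w_{ik}d_{ik},\qquad d_{ik}=(x_k-v_i)^\top A_i(x_k-v_i).\tag{1}$$

### 2.2 Mapping definition

Given $U$, let

$$W_i=\sum_kw_{ik},\qquad v_i=\frac1{W_i}\sum_kw_{ik}x_k,\qquad S_i=\sum_kw_{ik}(x_k-v_i)(x_k-v_i)^\top .\tag{2}$$

When the scatter matrix $S_i$ is nonsingular, the best parameters for cluster $i$ are this $v_i$ and

$$A_i=(\rho_i\det S_i)^{1/p}S_i^{-1}.\tag{3}$$

The cost of the cluster is then $\sum_kw_{ik}d_{ik}=p(\rho_i\det S_i)^{1/p}$.

Given the distances, let $D_k$ be the minimum of $\sum_iu_{ik}^md_{ik}$ over the $k$th column of $U$. If all the distances of $x_k$ are positive, then

$$D_k=\Big(\sum_id_{ik}^{-1/(m-1)}\Big)^{1-m},\qquad u^+_{ik}=(D_k/d_{ik})^{1/(m-1)}\tag{4}$$

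give the minimum and its unique minimizer. Otherwise $D_k=0$, and we allow any division of the membership among the clusters at distance zero. In both cases

$$c^{1-m}\min_id_{ik}\le D_k\le\min_id_{ik}.\tag{5}$$

### 2.3 Runs, collapse and contested points

A *run* starts from $U^0\in\mathcal U$ and repeats two steps for $t=0,1,2,\dots$

1. Compute $v_i^t,S_i^t,A_i^t$ and $d_{ik}^t$ from $U^t$.
2. Compute $U^{t+1}$ from the distances $d^t_{ik}$.

If some $S_i^t$ is exactly singular, the algorithm is undefined from then on. We consider all infinite runs, in exact arithmetic.

**Definition 1.** Cluster $i$ *collapses* if $\det S_i^t\to0$. The point $x_k$ is *contested* if the second smallest of $d^t_{1k},\dots,d^t_{ck}$ has lower limit zero as $t\to\infty$.

The letter $C$ denotes a positive constant that does not depend on $t$ and may change from line to line.

## 3. Mapping from the GK Algorithm to an O-minimal Structure

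### 3.1 Definable functions

A set or function is *definable* if it can be described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $x\mapsto x^m$ for $x\geq 0$. Semialgebraic sets are definable, and so are infima of definable families. Miller [14] proved that this structure is o-minimal and polynomially bounded. We use the following consequences.

**Theorem 1** ([14]; [8, Chapters 3, 6 and 7]).

1. *A definable subset of $\mathbb R$ is a finite union of points and intervals.*
2. *A definable family of nonempty sets has a definable selection.*
3. *A definable $f:(0,\varepsilon)\to\mathbb R$ is $C^1$ near $0$. Either it vanishes identically near $0$, or $f(e)\sim ae^\alpha$ as $e\downarrow0$ for some real $a\ne0$ and $\alpha$.*

**Lemma 1.** *Let $u:(0,\varepsilon)\to[0,1]$ be definable and not identically zero near $0$. There are $C,\gamma>0$ such that, for small $e$, we have $u(e)>0$ and*

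$$\frac{e|u'(e)|}{u(e)}\le C,\qquad \frac{e|u'(e)|}{\sqrt{u(e)}}\le Ce^\gamma .$$

*Proof.* Suppose $f$ is definable and $f\sim ae^\alpha$. The definable function $ef'/f$ has a limit in $[-\infty,\infty]$ by Theorem 1(3). By l'Hôpital's rule applied to $\log|f|/\log e$, that limit is $\alpha$.

Taking $f=u$ gives the first bound. The function $f=\sqrt u-\lim_{e\downarrow0}\sqrt{u(e)}$ either vanishes near $0$ or has exponent $\alpha>0$. This gives the second bound. ∎

### 3.2 Mapping

Write $\theta_i$ for the parameters of cluster $i$, and consider the more general objective

$$J(U,\theta)=\sum_{i,k}u_{ik}^md_{ik}(\theta_i)+\sum_ir_i(\theta_i).\tag{6}$$

The first part of our analysis uses only three properties.

- **(P1) Simplex of memberships.** The memberships range over $\mathcal U$.
- **(P2) Semialgebraic costs.** Each $\theta_i$ ranges over a semialgebraic set $\Theta_i$, on which $d_{ik}$ and $r_i$ are nonnegative semialgebraic functions.
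- **(P3) Exact minimization.** The parameter $\theta^t$ minimizes $J(U^t,\cdot)$, and $U^{t+1}$ minimizes $J(\cdot,\theta^t)$.

GK has these properties with $\Theta_i=\{(v,A):A\succ0,\ \det A=\rho_i\}$ and $r_i=0$. The sets $\Theta_i$ need not be bounded, and the minimizers need not be unique.

## 4. Convergence of the GK Algorithm

Four propositions prepare the main theorem. Their proofs are in Appendices A–D. The first concerns the membership step at one data point.

**Proposition 1.** *Let $d\in[0,\infty)^c$, and let $u^+$ minimize $\sum_id_iu_i^m$ over probability vectors, with minimum $D$. For a probability vector $u$, put $\delta=\sum_id_iu_i^m-D$. There is a constant $C$, depending only on $m$, such that for every $i$*

$$|d_iu_i^m-Du_i|\le C\big(\delta+\sqrt{Du_i\delta}\big),\tag{7}$$

$$d_i\,|u_i^m-(u_i^+)^m|\le C\big(\delta+\sqrt{D\delta}\big).\tag{8}$$

The next proposition takes the place of the gradient inequality. Let

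$$\delta(U,\theta)=J(U,\theta)-\min_{U'\in\mathcal U}J(U',\theta)$$

be the decrease achieved by one membership step.

**Proposition 2.** *Assume (P1) and (P2), and let $J^*\ge0$. There are $\varepsilon,C>0$ and $\gamma\in(0,\tfrac12]$ such that*

$$\delta(U,\theta)\ge C^{-1}\big(J(U,\theta)-J^*\big)^{2-2\gamma}$$

*whenever $\theta$ minimizes $J(U,\cdot)$ and $0<J(U,\theta)-J^*<\varepsilon$.*

Since the exponent is smaller than $2$, the steps can be summed.

**Proposition 3.** *Assume (P1)–(P3), and put $\ell_t=\sum_{i,k}d^t_{ik}|w^{t+1}_{ik}-w^t_{ik}|$. Then $\sum_t\ell_t<\infty$. Moreover, $\sum_{s\ge t}\ell_s=O(t^{-\gamma})$ for some $\gamma>0$.*

**Proposition 4.** *Assume (P1)–(P3), with distances of the form (1) and with $W_i,v_i,S_i$ given by (2). If cluster $i$ satisfies $A_i^t\succeq C^{-1}I$ and $W_i^t\ge C^{-1}$ for all large $t$, then $v_i^t$ and $S_i^t$ converge.*

We can now prove the convergence theorem.

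**Theorem 2.** *Every run of the GK algorithm has the following properties.*

1. *Each cluster either collapses, or its center $v_i^t$, scatter matrix $S_i^t$ and norm matrix $A_i^t$ all converge.*
2. *The membership vector of every uncontested point converges.*
3. *If no cluster collapses, then every accumulation point of $U^t$, together with the limiting centers and norm matrices, is a fixed point of both steps.*

*In particular, $U^t$ converges if at most one cluster collapses and none of the other clusters has a data point as its limiting center.*

*Proof.* (1) Let $\phi_i^t=\sum_kw^t_{ik}d^t_{ik}=p(\rho_i\det S_i^t)^{1/p}$. The parameters at time $t+1$ are optimal for $U^{t+1}$, so

$$0\le\phi_i^{t+1}\le\sum_kw_{ik}^{t+1}d_{ik}^t\le\phi_i^t+\ell_t .$$

By Proposition 3, $\phi_i^t$ converges. If its limit is zero, the cluster collapses.

Suppose the limit is positive. Since $S_i^t\preceq CW_i^tI$ and $W_i^t\le n$, both $W_i^t$ and the eigenvalues of $S_i^t$ stay between positive constants. By (3), so do the eigenvalues of $A_i^t$. Proposition 4 shows that $v_i^t$ and $S_i^t$ converge, and then $A_i^t$ converges by (3).

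(2) We first show that each product $w_{ik}^td_{ik}^t$ converges. For a collapsing cluster it is at most $\phi_i^t$, which tends to zero. For any other cluster, $d_{ik}^t$ converges by (1). If that limit is zero, the product tends to zero. If it is positive, $w_{ik}^t$ converges by Proposition 3.

Thus $\sum_iw_{ik}^td_{ik}^t$ has a limit $D_k^*$. This sum exceeds $D_k^t$ by at most $\delta(U^t,\theta^t)$, which tends to zero because the objective values converge. Hence

$$D_k^t\to D_k^*.\tag{9}$$

If $D_k^*>0$, all distances of $x_k$ are eventually bounded below by (5). Its memberships then converge by Proposition 3.

Now let $D_k^*=0$, with $x_k$ uncontested. By (5), its smallest distance tends to zero, while all the others eventually exceed some $b>0$. Let $i_t$ be the nearest cluster at time $t$. For $i\ne i_t$ we have $b\,w^{t+1}_{ik}\le D_k^t\to0$, so $u^{t+1}_{i_tk}\to1$. Since

$$w^{t+1}_{i_tk}d^{t+1}_{i_tk}\le\sum_iw^{t+1}_{ik}d^{t+1}_{ik}\to0,$$

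we also have $d^{t+1}_{i_tk}\to0$. Therefore $i_{t+1}=i_t$ for all large $t$, and the membership vector converges to a vertex of the simplex.

(3) Let $U^{t_j}\to U^*$. Formulas (2) and (3) are continuous at $U^*$, so they produce the limiting parameters $\theta^*$ from $U^*$. For every $U\in\mathcal U$ we have $J(U^{t_j},\theta^{t_j-1})\le J(U,\theta^{t_j-1})$. Passing to the limit shows that $U^*$ minimizes $J(\cdot,\theta^*)$.

Under the hypothesis of the last assertion, at least $c-1$ distances of each point have positive limits. Hence no point is contested. ∎

Whether collapse can occur depends on how the fuzzifier compares with the dimension. The data are in *general position* if every $p+1$ of the points are affinely independent.

**Theorem 3.**

1. *Suppose $m>p$ and the data do not lie in a union of $c$ hyperplanes. Then no cluster collapses, so all centers and norm matrices converge in every run. The condition on the data holds if they are in general position and $n>cp$.*
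2. *Suppose $m<p$, $c=2$ and $n>2p$. For almost every data set, the first cluster collapses from a nonempty open set of starting points in $\mathcal U$.*

Both parts come from the exponent $\mu(1-1/p)$, which is smaller than $1$ exactly when $m>p$. The proof is in Appendix E.

## 5. Convergence for Other GK-type Algorithms

**Definition 2.** A *GK-type algorithm* is an iteration for an objective (6) that satisfies (P1)–(P3).

Besides FCM and both versions of GK, the class contains fuzzy $c$-varieties [4], fuzzy $c$-regression [11] with linear models, and fuzzy $c$-shells [7] with exact prototype updates.

It also contains *ridge-regularized GK*, which takes $r_i=\lambda\operatorname{tr}A_i$ for a fixed $\lambda>0$. Its only change to the algorithm is to replace $S_i$ by $S_i+\lambda I$ in (3).

**Theorem 4.**

1. *In every run of a GK-type algorithm, the membership vector of $x_k$ converges whenever $\liminf_t\min_id_{ik}^t>0$.*
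2. *If the data contain more than $c$ distinct points, then all centers and norm matrices converge in every run of ridge-regularized GK, for every $m>1$ and $\lambda>0$.*

*Proof.* Part (1) is immediate from Proposition 3.

For (2), the eigenvalues of $S_i^t+\lambda I$, and hence those of $A_i^t$, stay between positive constants. Let $2r$ be the smallest Euclidean distance between distinct data points. Each open ball of radius $r$ contains at most one distinct data point. So at every time some $x_k$ is at Euclidean distance at least $r$ from all $c$ centers.

All the distances $d_{ik}^t$ of this point lie in $[C^{-1},C]$. By (4), $W_i^{t+1}\ge C^{-1}$ for every $i$. Proposition 4 now applies, and $A_i^t$ is a continuous function of $S_i^t$. ∎

## 6. Non-convergent Runs

We now show that convergence can fail at a contested point.

### 6.1 Settings

Take $p=c=2$, $\rho_1=\rho_2=1$ and $\beta=10^{-6}$. The data are

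$$(\beta,0),\quad(1,0),\quad(0,\beta),\quad(0,1),\quad\text{and $K$ copies of }(0,0).$$

We consider two cases.

- **Case A:** $m=2$ and $K=100$. This uses the customary fuzzifier.
- **Case B:** $m=6/5$ and $K=1$. This has five distinct points.

**Theorem 5.** *In both cases there is a nonempty open set of starting points in $\mathcal U$ from which the run is infinite and neither the memberships nor the centers converge. For $t\ge1$, the membership $u^t$ of the origin in cluster 1 satisfies:*

| Case | $u^t$ is large | $u^t$ is small |
|---|---|---|
| A | $u^t\ge100/101$ for $t\equiv0,5\pmod 6$ | $u^t\le1/101$ for $t\equiv2,3\pmod 6$ |
| B | $u^t\ge32/33$ for $t\equiv0,3\pmod 4$ | $u^t\le1/33$ for $t\equiv1,2\pmod 4$ |

In these runs, cluster 1 collapses onto the horizontal axis and cluster 2 onto the vertical axis. A cluster that holds the origin moves its center toward it. It then takes an even larger share of the nearby point on its own axis. This makes the *other* cluster thinner, and the thinner cluster later captures the origin.

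### 6.2 Behavior of one step

Let $U$ have positive entries. Call the memberships of $(0,\beta),(0,1)$ in cluster 1, and of $(\beta,0),(1,0)$ in cluster 2, *misplaced*. Let $\eta$ be the largest misplaced membership, and put

$$E_1=\beta^2w_{1,(0,\beta)}+w_{1,(0,1)},\qquad E_2=\beta^2w_{2,(\beta,0)}+w_{2,(1,0)} .$$

Let $\omega_i\in[0,K]$ be the sum of $w_{ik}$ over the copies of the origin, and put

$$b=\frac{2+\omega_1}{2+\omega_2}.$$

Along a run, write $\eta_t$ and $b_t$ for these quantities, and define $b_{-1}=(E_1^0/E_2^0)^{1/(2\mu)}$. For $t\ge1$, all copies of the origin have the same membership $u^t$ in cluster 1. Thus

$$b_t=\frac{2+K(u^t)^m}{2+K(1-u^t)^m}.\tag{10}$$

We write $R_t=u^t/(1-u^t)$.

**Proposition 5.** *There is $\bar\eta>0$ with the following property. If $U^0$ has positive entries and $\eta_0<\bar\eta$, then the run is infinite and $\eta_t\to0$. For every $t\ge0$,*

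$$R_{t+1}^{\,m-1}=\sigma_t\,\frac{b_t^2}{b_{t-1}^{\,\mu}}\qquad\text{with }\sigma_t\in[2/3,\,3/2].\tag{11}$$

*The first coordinate of $v_1^t$ is $(1+\beta)/(2+\omega_1^t)+O(\eta_t)$.*

The proof is in Appendix F.

### 6.3 Oscillation

*Proof of Theorem 5.* Choose $U^0$ with positive entries so that $\eta_0<\bar\eta$, $b_{-1}\in(49,51)$, and every copy of the origin has membership greater than $0.999$ in cluster 1. The misplaced memberships can be scaled independently, so these conditions define a nonempty open set.

*Case A.* Here $\mu=2$, so (11) reads $R_{t+1}=\sigma_t(b_t/b_{t-1})^2$. Define

$$\mathsf H=[49,51],\qquad\mathsf M=[1/3,3],\qquad\mathsf L=[1/51,1/49].$$

By (10), $R_t\ge100$ implies $b_t\in\mathsf H$, and $R_t\le1/100$ implies $b_t\in\mathsf L$. Also, $b_t$ always lies between $1$ and $R_t^2$, so $R_t\in[1/1.7,\,1.7]$ implies $b_t\in\mathsf M$.

Since $\frac32(51/49)^2<1.7$ and $\frac32(3/49)^2<1/100$, we obtain the following transitions.

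| $b_{t-1}$ | $b_t$ | $R_{t+1}$ | $b_{t+1}$ |
|---|---|---|---|
| $\mathsf H$ | $\mathsf H$ | in $[1/1.7,\,1.7]$ | $\mathsf M$ |
| $\mathsf H$ | $\mathsf M$ | at most $1/100$ | $\mathsf L$ |
| $\mathsf M$ | $\mathsf L$ | at most $1/100$ | $\mathsf L$ |
| $\mathsf L$ | $\mathsf L$ | in $[1/1.7,\,1.7]$ | $\mathsf M$ |
| $\mathsf L$ | $\mathsf M$ | at least $100$ | $\mathsf H$ |
| $\mathsf M$ | $\mathsf H$ | at least $100$ | $\mathsf H$ |

Both $b_{-1}$ and $b_0$ lie in $\mathsf H$, so the run passes through these six rows forever.

*Case B.* Here $\mu=6$, and $b_t\in[2/3,3/2]$ for all $t\ge0$. If $b_{t-1}\ge1.4$, then

$$R_{t+1}^{1/5}\le\frac{(3/2)^3}{1.4^6}<\frac12 .$$

Hence $u^{t+1}\le1/33$, and (10) gives $b_{t+1}\le2.04/2.96<1/1.4$. By symmetry, $b_{t-1}\le1/1.4$ implies $u^{t+1}\ge32/33$ and $b_{t+1}>1.4$. Both $b_{-1}$ and $b_0$ exceed $1.4$, so the stated pattern follows.

Finally, apply the last assertion of Proposition 5. In both cases the first coordinate of $v_1^t$ has upper limit at least $0.49$. Its lower limit is at most $0.011$ in Case A and at most $0.34$ in Case B. ∎

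## 7. Conclusions and Future Work

The GK algorithm does not always converge, and its failures are confined to collapsing clusters and contested points. Every other cluster and every other membership vector converges, with no assumption of isolated stationary points or bounded parameters. On generic data, a fuzzifier larger than the dimension prevents collapse. Any positive ridge term makes all centers and norms converge, provided there are more distinct points than clusters.

Our counterexamples are stable under changes of the starting point, but their data lie on two lines. We have not determined whether oscillation is possible for data in general position when $m\le p$. By Theorem 2, an oscillating membership vector there would have to belong to a contested point.

## Appendix

### A. Proof of Proposition 1

If $D=0$, then $d_i(u_i^+)^m=0$ and $d_iu_i^m\le\delta$, so both bounds hold.

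Let $D>0$. By (4), $u_i^+>0$ and $d_i=D(u_i^+)^{1-m}$. Put $z_i=u_i/u_i^+$ and $h(z)=z^m-1-m(z-1)\ge0$. Since $\sum_iu_i^+(z_i-1)=0$,

$$\delta=D\sum_iu_i^+h(z_i).$$

On $[1/2,2]$ we have $h(z)\ge C^{-1}(z-1)^2$. For all other $z\ge0$ we have $h(z)\ge C^{-1}(1+z^m)$. Therefore, for all $z\ge0$,

$$|z^m-z|\le C\big(h(z)+\sqrt{zh(z)}\big),\qquad|z^m-1|\le C\big(h(z)+\sqrt{h(z)}\big).$$

Set $z=z_i$ and multiply by $Du_i^+$. The left sides become those of (7) and (8). The right sides are bounded as claimed, because $Du_i^+h(z_i)\le\delta$, $u_i^+z_i=u_i$ and $u_i^+\le1$. ∎

### B. Proof of Proposition 2

Let $\mathcal S_e$ be the set of pairs $(U,\theta)$ such that $\theta$ minimizes $J(U,\cdot)$ and $J(U,\theta)=J^*+e$. This is a definable family. By Theorem 1(1), $\mathcal S_e$ is either empty for all small $e>0$ or nonempty for all small $e>0$. In the first case there is nothing to prove.

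In the second case put $g(e)=\inf_{\mathcal S_e}\delta$. By Theorem 1(2), there is a definable curve $(U(e),\theta(e))\in\mathcal S_e$ with

$$\delta(e):=\delta(U(e),\theta(e))\le g(e)+e^2.\tag{12}$$

For small $e$, the curve $U(e)$ is $C^1$, and each of its entries is either identically zero or positive. Choose one $\gamma\le1/2$ for which Lemma 1 holds for all the positive entries.

Fix a small $e$. For $s$ near $e$, optimality of $\theta(s)$ gives

$$J(U(s),\theta(e))\ge J(U(s),\theta(s))=J^*+s,$$

with equality at $s=e$. The two sides therefore have the same derivative in $s$ at $s=e$. Summing over the positive entries,

$$1=m\sum_{i,k}d_{ik}u_{ik}^m\frac{u_{ik}'}{u_{ik}}
=m\sum_{i,k}\big(d_{ik}u_{ik}^m-D_ku_{ik}\big)\frac{u'_{ik}}{u_{ik}} .$$

The second equality uses $\sum_iu'_{ik}=0$. No derivative or bound of $\theta(e)$ has been used.

We have $D_k\le J^*+e$, and the decrease at each data point is at most $\delta(e)$. Multiply the identity by $e$, and apply (7) and Lemma 1:

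$$e\le C\sum_{i,k}\Big(\delta(e)\frac{e|u_{ik}'|}{u_{ik}}+\sqrt{\delta(e)}\,\frac{e|u'_{ik}|}{\sqrt{u_{ik}}}\Big)\le C\big(\delta(e)+e^\gamma\sqrt{\delta(e)}\big).$$

Thus $\delta(e)\ge C^{-1}\min(e,e^{2-2\gamma})=C^{-1}e^{2-2\gamma}$, with $C$ independent of $e$. By (12), $g(e)\ge(2C)^{-1}e^{2-2\gamma}$ for all small $e$. ∎

### C. Proof of Proposition 3

Put $J_t=J(U^t,\theta^t)$ and $\delta_t=\delta(U^t,\theta^t)$. By (P3), $0\le\delta_t\le J_t-J_{t+1}$. Let $J^*=\lim J_t$ and $e_t=J_t-J^*$. Since $\delta_t$ and all $D_k^t$ are at most $J_0$, inequality (8) gives

$$\ell_t\le C\sqrt{\delta_t}.$$

If some $e_t$ is zero, then $\ell_s=0$ for all $s\ge t$. Otherwise Proposition 2 applies for large $t$, and

$$\sqrt{\delta_t}=\frac{\delta_t}{\sqrt{\delta_t}}\le Ce_t^{\gamma-1}(e_t-e_{t+1})\le\frac C\gamma\big(e_t^\gamma-e_{t+1}^\gamma\big).$$

The last step uses concavity of $e\mapsto e^\gamma$. Summing gives $\sum_{s\ge t}\ell_s\le Ce_t^\gamma$.

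Proposition 2 also gives $e_t-e_{t+1}\ge C^{-1}e_t^2$ for large $t$. Hence $1/e_{t+1}\ge1/e_t+C^{-1}$, and so $e_t=O(1/t)$. ∎

### D. Proof of Proposition 4

We omit the index $i$. Put $y_k=x_k-v^t$ and $\Delta_t=v^{t+1}-v^t$. By Proposition 3 and the lower bound on $A^t$, the numbers

$$L_t=\sum_k\|y_k\|^2\,|w_k^{t+1}-w_k^t|$$

are summable. Since $\sum_kw_k^ty_k=0$, formula (2) gives

$$\Delta_t=\frac1{W^{t+1}}\sum_k(w_k^{t+1}-w_k^t)y_k,\tag{13}$$

$$S^{t+1}-S^t=\sum_k(w_k^{t+1}-w_k^t)y_ky_k^\top-W^{t+1}\Delta_t\Delta_t^\top .$$

The Cauchy–Schwarz inequality in (13) gives $\|\Delta_t\|^2\le CL_t$. Thus $\|S^{t+1}-S^t\|\le CL_t$, and $S^t$ converges.

The centers are bounded and $\Delta_t\to0$, so their set of accumulation points is connected. If it consists of data points only, it is a single point and $v^t$ converges.

Otherwise, choose an accumulation point $v^*$ and $r>0$ such that the ball $B(v^*,3r)$ contains no data point. Whenever $v^t\in B(v^*,2r)$, all $\|y_k\|$ are at least $r$, so (13) gives $\|\Delta_t\|\le CL_t/r$. Choose a large $t$ with $v^t\in B(v^*,r)$ and $\sum_{s\ge t}CL_s/r<r$. By induction, the centers stay in $B(v^*,2r)$ from then on. Their steps are summable, so they converge. ∎

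### E. Proof of Theorem 3

Put $\kappa=\mu(1-1/p)$.

(1) Here $\kappa<1$. Set $S_i=0$ when $W_i=0$. Then $U\mapsto\sum_ip(\rho_i\det S_i)^{1/p}$ is continuous on $\mathcal U$. If it vanished at some $U$, the support of each cluster would lie in a hyperplane, and these $c$ hyperplanes would cover the data. It therefore has a positive minimum, so in every run some cluster $j$ does not collapse.

Let $N=\{k:D_k^*>0\}$, with $D_k^*$ as in (9). We claim that the points $x_k$ with $k\in N$ affinely span $\mathbb R^p$. Let $v^*=\lim v_j^t$, and let $w^*$ be an accumulation point of the weights of cluster $j$. Then

$$\sum_kw_k^*(x_k-v^*)=0,\qquad\sum_kw_k^*(x_k-v^*)(x_k-v^*)^\top\succ0 .$$

Consider the points with $w_k^*>0$ and $x_k\ne v^*$. Their convex hull contains $v^*$, and their differences from $v^*$ span $\mathbb R^p$. Their indices belong to $N$, because $D_k^*\ge w_k^*\lim_td_{jk}^t>0$. This proves the claim.

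Now take any cluster $i$, and let $\lambda_t$ be the smallest eigenvalue of $S_i^t$. By (3), $d_{ik}^t\le C\lambda_t^{1/p-1}$. For $k\in N$ and large $t$, (4) gives

$$w_{ik}^{t+1}=(D_k^t/d_{ik}^t)^\mu\ge C^{-1}\lambda_t^\kappa .$$

By the claim, $\sum_{k\in N}(x_k-v)(x_k-v)^\top\succeq C^{-1}I$ for every $v$. Hence $\lambda_{t+1}\ge C^{-1}\lambda_t^\kappa$. Since $0\le\kappa<1$, the sequence $\log\lambda_t$ is bounded below, and cluster $i$ does not collapse.

(2) Here $\kappa>1$. Almost every data set is in general position and has the mean of $x_{p+1},\dots,x_n$ different from each of $x_1,\dots,x_p$. Fix such a data set. Choose orthonormal coordinates $(y,z)\in\mathbb R^{p-1}\times\mathbb R$ in which $x_1,\dots,x_p$ span the hyperplane $z=0$. No other data point lies on it.

Put $E=\sum_{k>p}w_{1k}$, and consider the nonempty open set

$$\mathcal O=\{U\in\mathcal U:\ 0<E<\varepsilon,\ \ u_{2k}<\varepsilon'\text{ for }k\le p\}.$$

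The following estimates hold uniformly on $\mathcal O$ once $\varepsilon$ and $\varepsilon'$ are small.

The parameters of cluster 2 are close to those obtained with unit weights on $x_{p+1},\dots,x_n$. These points affinely span $\mathbb R^p$. So $d_{2k}\le C$ for all $k$, and $d_{2k}\ge C^{-1}$ for $k\le p$.

For cluster 1, the $z$-coordinate of the center is $O(E)$. The $yy$-block of $S_1$ is close to a fixed positive definite matrix, the $yz$-block is $O(E)$, and the $zz$-entry lies in $[C^{-1}E,CE]$. Hence $S_1$ lies between two positive constant multiples of $\operatorname{diag}(I,E)$. This gives

$$d_{1k}\le CE^{1/p}\quad(k\le p),\qquad d_{1k}\ge C^{-1}E^{1/p-1}\quad(k>p).$$

By (4), the next iterate satisfies $E^+\le CE^\kappa$ and $(u_{2k}^+)^{m-1}\le CE^{1/p}$ for $k\le p$. Also $E^+>0$, because $v_2$ equals at most one data point.

Fix $\varepsilon'$ and then take $\varepsilon$ small enough. The set $\mathcal O$ is then mapped into itself, with $E^+\le E/2$. Since $\det S_1\le CE$, the first cluster collapses. ∎

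### F. Proof of Proposition 5

We analyze one step from a matrix $U$ with positive entries and small $\eta$. Write $X\approx Y$ for $X=Y(1+O(\eta))$, uniformly in the memberships of the origin. Put

$$a_i=\frac{1+\beta}{2+\omega_i},\qquad V_i=1+\beta^2-(1+\beta)a_i .$$

Then $a_i\in[1/(K+2),\,0.51]$, $V_i\in[0.49,\,1]$ and $b=a_2/a_1$. In particular, $a_i$ is bounded away from $0$, $\beta$ and $1$.

*Scatter matrices.* In cluster 1, the points $(\beta,0)$ and $(1,0)$ have weights $1-O(\eta)$. The two misplaced weights are $O(E_1)$, and $E_1\le2\eta^m$. By (2),

$$v_1=\big(a_1+O(\eta),\ O(E_1)\big),$$

and the entries of $S_1$ satisfy

$$S_{xx}\approx V_1,\qquad S_{yy}\approx E_1,\qquad S_{xy}=O(E_1),\qquad\det S_1\approx V_1E_1 .$$

*Distances.* For a displacement $(\xi,\zeta)$ from $v_1$, formula (3) gives the distance

$$\frac{S_{yy}\xi^2-2S_{xy}\xi\zeta+S_{xx}\zeta^2}{\sqrt{\det S_1}} .$$

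At a data point on the horizontal axis, $\zeta=O(E_1)$, so the last two terms of the numerator are $O(E_1^2)$. At $(0,\beta)$ and $(0,1)$, the first two terms are $O(E_1)$. Therefore

$$d_{1,(x,0)}\approx\sqrt{E_1/V_1}\,(x-a_1)^2\quad(x=0,\beta,1),$$

$$d_{1,(0,y)}\approx\sqrt{V_1/E_1}\;y^2\quad(y=\beta,1).$$

The symmetric formulas hold for cluster 2. All distances are positive, so the next membership matrix again has positive entries.

*Misplaced memberships.* For $y\in\{\beta,1\}$,

$$\frac{d_{2,(0,y)}}{d_{1,(0,y)}}\approx\sqrt{\frac{E_1E_2}{V_1V_2}}\;\frac{(y-a_2)^2}{y^2}=O(\eta^m).$$

By (4) and symmetry, $\eta^+=O(\eta^\mu)$. As $\mu>1$, we have $\eta^+\le\eta/2$ when $\bar\eta$ is small. So the run is infinite and $\eta_t\to0$. The same formula gives

$$E_1^+\approx\Big(\frac{E_1E_2}{V_1V_2}\Big)^{\mu/2}G(a_2),\qquad E_2^+\approx\Big(\frac{E_1E_2}{V_1V_2}\Big)^{\mu/2}G(a_1),$$

where

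$$G(a)=\sum_{y\in\{\beta,1\}}y^{2-2\mu}|y-a|^{2\mu}
=\beta^{2-2\mu}a^{2\mu}\Big[\Big(1-\frac\beta a\Big)^{2\mu}+\beta^{2\mu-2}\Big(\frac{1-a}a\Big)^{2\mu}\Big].$$

In Case A we have $\mu=2$ and $a\ge1/102$. In Case B we have $\mu=6$ and $a\ge1/3$. In both cases the square bracket lies in $[0.999,\,1.001]$. For small $\bar\eta$ it follows that

$$\sqrt{E_1^t/E_2^t}\in[0.99,\,1.01]\cdot b_{t-1}^{\,\mu}\tag{14}$$

for all $t\ge1$. For $t=0$, (14) holds by the definition of $b_{-1}$.

*Membership of the origin.* By (4),

$$R_{t+1}^{\,m-1}=\frac{d^t_{2,(0,0)}}{d^t_{1,(0,0)}}\approx\sqrt{\frac{V_1^t}{V_2^t}}\,\sqrt{\frac{E_2^t}{E_1^t}}\;b_t^2 .$$

The first square root lies in $[0.7,\,1/0.7]$. Together with (14), this gives (11) when $\bar\eta$ is small. ∎
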